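# Best Arm Identification: The Price of Adapting to the Variance Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study best arm(s) identification with a fixed budget when the $K$ arms have bounded rewards and unequal variances. The UGapE-V algorithm charges each arm only for its own variance, but it must be told the resulting complexity $H^\sigma$. We ask how much budget is lost when $H^\sigma$ is unknown. For the usual gap complexity, the loss is known to be a factor of order $\log K$. For $H^\sigma$, we show that it is of order $\Phi=\sum_i v_i/(v_1+\dots+v_i)$ for every known variance profile $v_1\le\dots\le v_K$. This quantity ranges from $\log K$ to $K$. The worst-case price is exactly $2K$, and uniform sampling attains it. If the profile is also unknown, a further factor of order $\log K$ is necessary and sufficient. The upper bounds in terms of $\Phi$ come from a new algorithm, with a finite-budget guarantee, that decides from the data whether to halve the number of active arms or their total variance.

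## 1 Introduction

In *best arm(s) identification*, a forecaster samples $K$ unknown distributions and then returns those with the largest means. The arms are often not equally noisy. A laboratory comparing manufacturing processes, for instance, may find some of them very stable and others erratic, and it should spend few trials on the stable ones.

Gabillon, Ghavamzadeh, and Lazaric [8, Appendix B] address this situation with UGapE-V. For rewards in $[0,1]$, its performance is governed, up to constants, by the *variance complexity*
$$H^\sigma=\sum_k\big(\sigma_k^2/\Delta_k^2+1/\Delta_k\big),$$
where $\sigma_k^2$ and $\Delta_k$ are the variance and the gap of arm $k$. They stress one advantage over the Bernstein Race [16]: the race charges the variance of the best arm to each of its competitors, while $H^\sigma$ counts it once. With a fixed budget, however, UGapE-V must be tuned with $H^\sigma$. They suggest estimating it online, as in [9], but do not analyze this variant. We ask whether *any* forecaster can keep the advantage without knowing $H^\sigma$, and at what price.

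Two lines of work bear on this question.

**Unknown complexity.** Successive Rejects [1], Sequential Halving [11], and Successive Accepts and Rejects [5] adapt to the gap complexity $\sum_k\Delta_k^{-2}$ at a price of order $\log K$. Carpentier & Locatelli [6] proved that this price is necessary. Degenne [7] and Goldberger [10] proved logarithmic lower bounds relative to the best static allocation, the latter for every one-parameter natural exponential family. Komiyama et al. [13] relate the minimax rate for a general complexity to a one-shot game, and solve that game up to constants for the gap complexity. In the models of these lower bounds, the mean of an arm determines its variance.

**Unequal variances.** With fixed confidence, Lu et al. [15] attain $H^\sigma$ up to iterated logarithms. With a fixed budget, Barrier et al. [3] analyze Successive Rejects through pairwise deviation rates, each of which involves the best arm, as in the race. Lalitha et al. [14] run Sequential Halving on Gaussian arms with pulls proportional to the variances. Their main guarantee scales with $\log K\sum_k\sigma_k^2/\min_k\Delta_k^2$. Balagopalan et al. [2] convert a fixed-confidence algorithm of complexity $H$ into one with error bound $\exp(-\Theta(n/(H\log n)))$ at budget $n$, and apply this to unequal variances. That bound is not exponential in $n$.

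Our contributions are the following.

**Algorithm.** Section 3 introduces *count-or-variance halving* (CVH) for $(\epsilon,m)$-best arm identification. It uses neither the variances nor $H^\sigma$.

**Theoretical analysis.** Sections 4.1 and 4.2 bound its error at every budget. Section 4.3 proves matching lower bounds: the price is $\Theta(\Phi)$ for each known profile, and exactly $2K$ in the worst case. It also characterizes, up to constants, the prices attainable when the profile is unknown.

**Problem complexity.** Section 4.4 draws the consequences. In particular, in the worst case, a forecaster that does not know the complexity must pay for the variance of the best arm once per competitor.

## 2 Problem Formulation

Let $A=\{1,\dots,K\}$. An instance $\nu$ assigns to each arm $k$ a distribution $\nu_k$ on $[0,1]$, with mean $\mu_k$ and variance $\sigma_k^2$. We write $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ for the ordered means, and $V(S)=\sum_{k\in S}\sigma_k^2$ for $S\subseteq A$. Fix $1\le m<K$ and $\epsilon\in[0,1]$. The gap of arm $k$ is $\Delta_k=\max(\mu_k-\mu_{(m+1)},\,\mu_{(m)}-\mu_k)$, and
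$$H^\sigma_\epsilon=\sum_{k\in A}\Big(\frac{\sigma_k^2}{g_k^2}+\frac1{g_k}\Big),\qquad g_k=\max(\Delta_k,\epsilon).\tag{1}$$
Note that $H^\sigma_\epsilon\ge K$. When $\epsilon=0$, we assume that the set $S^*$ of the $m$ best arms is unique, and we write $H^\sigma$. This agrees with Eq. 20 of [8] up to numerical constants. For $\epsilon>0$, we also truncate the gap in the numerator of that equation.

After at most $n$ pulls, the forecaster returns a set $\Omega$ of $m$ arms. Its simple regret is $r_\Omega=\mu_{(m)}-\min_{k\in\Omega}\mu_k$, and its error probability is $\widetilde\delta_n=\mathbb P(r_\Omega>\epsilon)$.

**Price of adaptation.** For $\epsilon=0$, the error exponent of a forecaster is $\Gamma(\nu)=\liminf_n-\frac1n\log\widetilde\delta_n$. The *price* $\Pi(\mathcal C)$ of a class $\mathcal C$ of instances is the infimum of all $C$ for which some forecaster satisfies
$$\Gamma(\nu)\ge\frac1{C\,H^\sigma(\nu)}\qquad\text{for all }\nu\in\mathcal C.$$
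The forecaster may depend on $n$ and $\mathcal C$. We denote by $\mathcal C_\sigma$ the class of instances with given variances $\sigma_1^2,\dots,\sigma_K^2$, and by $\mathcal C_{\rm all}$ the class of all instances.

**Variance profile.** Let $v_1\le\dots\le v_K$ be the sorted variances and $W_i=v_1+\dots+v_i$. We define
$$\Phi=\sum_{i=1}^K\frac{v_i}{W_i},\tag{2}$$
where the $i$-th term is read as $1/i$ if $W_i=0$. With $L=\sum_{i=1}^K1/i$, we have $L\le\Phi\le K$. Equal variances give $\Phi=L$, and geometrically increasing variances give $\Phi=\Theta(K)$. Since $v_i/W_i\le\log(W_i/W_{i-1})$, we also have $\Phi\le1+\log(Kv_K/v_1)$.

## 3 Count-or-Variance Halving Algorithm

CVH (Figure 1) works in phases, and phase $p$ receives a fraction $w_p$ of the budget. The phases come from [11], the accept and reject step from [5], and the use of variance-proportional pulls within a phase from [14]. The new part is Step 3, which decides how many arms to remove.

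> **CVH** $(\epsilon,m,n,w)$
>
> **Parameters:** accuracy $\epsilon$, number of arms $m$, budget $n$, weights $w_1\ge w_2\ge\dots\ge0$ with $\sum_pw_p\le1$
>
> **Initialize:** $p=1$, $A_1=A$, $m_1=m$, $\Omega=\emptyset$. Write $K_p=|A_p|$ and $n_p=nw_p/7$.
>
> **while** $0<m_p<K_p$ and $n_p\ge K$ **do**
>
> 1. Draw $\lceil n_p/K_p\rceil$ new pairs $(X,X')$ from each $k\in A_p$. Let $\widehat v_k$ be the average of $(X-X')^2/2$, and let $\widehat V=\sum_{k\in A_p}\widehat v_k$.
> 2. Draw $\lceil n_p(1/K_p+\widehat v_k/\widehat V)\rceil$ new samples from each $k\in A_p$, with $0/0=0$, and let $\widehat\mu_k$ be their average. Let $J$ hold the $m_p$ arms with the largest averages, and let $\widehat\theta^+$ and $\widehat\theta^-$ be the $m_p$-th and $(m_p+1)$-th largest averages. List the arms as $k_1,\dots,k_{K_p}$ by increasing $\widehat\Delta_k=\max(\widehat\mu_k-\widehat\theta^-,\,\widehat\theta^+-\widehat\mu_k)$.
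> 3. Let $h=\lfloor K_p/2\rfloor+1$. If $\widehat V\le K_p(\widehat\Delta_{k_h}+\epsilon)$, set $j=h$ (*count phase*). Otherwise, let $j$ be the first index with $\widehat v_{k_1}+\dots+\widehat v_{k_j}>\widehat V/4$ (*variance phase*).
> 4. Set $A_{p+1}=\{k_1,\dots,k_{j-1}\}$ and $m_{p+1}=|J\cap A_{p+1}|$. Add $J\setminus A_{p+1}$ to $\Omega$, and increase $p$ by one.
>
> **end while**
>
> **Return** $\Omega$, completed with any $m_p$ arms of $A_p$

Figure 1: The pseudo-code of CVH. Ties are broken arbitrarily.

Phase $p$ uses at most $4n_p+3K\le nw_p$ pulls, so CVH respects its budget.

Step 2 gives all active arms a common Bernstein radius with two terms. The first grows with their total variance and the second with their number. If the first term dominates, the arms that cannot yet be classified hold a small share of the variance, although they may be almost all of the arms. If the second dominates, these arms are few, although they may hold almost all of the variance.

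The forecaster cannot compare the two terms directly, because the relevant confidence level depends on $H^\sigma_\epsilon$. The test in Step 3 uses the median empirical gap in place of this unknown level.

## 4 Theoretical Analysis

We first analyze CVH on a fixed instance. Let $H=H^\sigma_\epsilon$, $c=10^{-5}$, $\kappa=c/H$, and
$$R=\big\lfloor\min\{K-1,\;4\Phi,\;7+3\log_2H\}\big\rfloor.\tag{3}$$
For phase $p$, define
$$\tau_p=\kappa K_p,\qquad s_p=\sqrt{\kappa V(A_p)},\qquad\rho_p=2s_p+4\tau_p.$$
Let $\mathcal E$ be the event that, in every executed phase $p\le R$ and for every $k\in A_p$,
$$|\widehat v_k-\sigma_k^2|\le\tfrac14\sigma_k^2+\tfrac32\tau_p\qquad\text{and}\qquad|\widehat\mu_k-\mu_k|\le\rho_p.\tag{4}$$
The *loss* of phase $p$ is $e_p=2\rho_p$ if $\widehat\Delta_{k_j}\le2\rho_p$, and $e_p=0$ otherwise. The technical results (Lemmas 3 to 6) are in Appendix A.

### 4.1 Analysis of the Arm-Removal Strategy

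Let $\theta_p^+$ and $\theta_p^-$ be the $m_p$-th and $(m_p+1)$-th largest means in $A_p$. If the loop ends after phase $p$ with $m_{p+1}=K_{p+1}$, we count the arms of $A_{p+1}$ as accepted in phase $p$. The first lemma shows that $e_p$ bounds the damage done by a phase.

**Lemma 1.** *On $\mathcal E$, every arm accepted in a phase $p\le R$ has mean at least $\theta^+_p-e_p$. If $0<m_{p+1}<K_{p+1}$, then $\theta^+_{p+1}\ge\theta_p^+-e_p$ and $\theta^-_{p+1}\le\theta_p^-+e_p$.*

*Proof.* By Eq. 4, $|\widehat\theta^\pm-\theta_p^\pm|\le\rho_p$.

**Case 1. $e_p=2\rho_p$:** The arms of $J$ have means at least $\theta_p^+-2\rho_p$, and the other active arms have means at most $\theta_p^-+2\rho_p$. All accepted arms belong to $J$, and $A_{p+1}$ contains exactly $m_{p+1}$ arms of $J$. The three claims follow.

**Case 2. $e_p=0$:** Let $S$ be a set of $m_p$ best arms of $A_p$. Every removed arm has $\widehat\Delta_k>2\rho_p$. If it is in $J$, then $\mu_k>\theta_p^-$, so it is in $S$. If it is not in $J$, then $\mu_k<\theta_p^+$, so it is not in $S$. The argument of Case 1 now applies with $S$ in place of $J$ and $0$ in place of $2\rho_p$. □

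The second lemma shows that variance phases make real progress, and that losses occur only at scales well below $\epsilon$.

**Lemma 2.** *On $\mathcal E$, let $p\le R$ be an executed phase with $e_1+\dots+e_{p-1}\le\epsilon$.*

*(i) If it is a count phase and $e_p>0$, then $\tau_p\le18c\epsilon$ and $e_p\le8\sqrt{2\tau_p\epsilon}$.*

*(ii) If it is a variance phase, then $s_p\ge10\tau_p$ and $V(A_{p+1})\le V(A_p)/2$. If also $e_p>0$, then $s_p\le4\sqrt c\,\epsilon$ and $e_p\le5s_p$.*

*Proof.* We drop the index $p$ from $\tau,s,\rho$, and write $V=V(A_p)$ and $D=\widehat\Delta_{k_h}+\epsilon$. By Lemma 1, $\theta_p^+\ge\mu_{(m)}-\epsilon$ and $\theta_p^-\le\mu_{(m+1)}+\epsilon$. Hence $g_k\le\widehat\Delta_k+2\rho+\epsilon$ for all $k\in A_p$.

Let $F_i=\{k_1,\dots,k_i\}$ and $G_i=\widehat\Delta_{k_i}+2\rho+\epsilon$. Every arm of $F_i$ has $g_k\le G_i$, so Eq. 1 gives $i\le HG_i$ and $V(F_i)\le HG_i^2$. Taking $i=h>K_p/2$ in the first inequality and $i=j$ in the second, we obtain
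$$\tau\le2c(D+2\rho),\qquad\kappa V(F_j)\le cG_j^2.\tag{5}$$

**Case 1. Count phase:** Here $\kappa\widehat V\le\tau D$. Summing Eq. 4 over $A_p$ gives
$$s^2\le\tfrac43\kappa\widehat V+2\tau^2\le\tfrac43\tau D+2\tau^2,$$
and thus $\rho\le3\sqrt{\tau D}+7\tau$. By Eq. 5,
$$\tau\le2c\big(D+6\sqrt{\tau D}+14\tau\big)\le2c(4D+17\tau).$$
So $\tau\le9cD$, and $\rho\le4\sqrt{\tau D}\le12\sqrt c\,D$. If $e_p>0$, then $D\le2\rho+\epsilon\le24\sqrt c\,D+\epsilon$, and therefore $D\le2\epsilon$. This proves (i).

**Case 2. Variance phase:** Here $\tau D<\kappa\widehat V\le\frac54s^2+\frac32\tau^2$. If $s<10\tau$, then $D\le127\tau$ and $\rho\le24\tau$. Eq. 5 would then give $\tau\le350c\tau$, which is false. Hence $s\ge10\tau$, which implies $\rho\le2.4s$ and $K_p\tau\le V/100$. By Eq. 4, for every $S\subseteq A_p$,
$$\Big|\sum_{k\in S}\widehat v_k-V(S)\Big|\le\tfrac14V(S)+0.015\,V.$$
In particular, $0.735\,V\le\widehat V\le1.265\,V$. The definition of $j$ now gives
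$$V(A_{p+1})\le\tfrac43\big(\widehat V/4+0.015\,V\big)\le V/2,\qquad V(F_j)\ge\tfrac45\big(\widehat V/4-0.015\,V\big)\ge V/9.$$
Together with Eq. 5, the second bound yields $s\le3\sqrt c\,G_j$. If $e_p>0$, then $G_j\le4\rho+\epsilon\le10s+\epsilon$, so $s\le4\sqrt c\,\epsilon$. Finally, $e_p\le2\rho\le5s$. □

### 4.2 Regret Bound for CVH

**Theorem 1.** *For every instance and every budget $n$, with $R$ given by Eq. 3, CVH satisfies*
$$\mathbb P(r_\Omega>\epsilon)\le4KR\,\exp\Big(-\frac{n\,w_R}{10^6\,H^\sigma_\epsilon}\Big).$$

*Proof.* If $n_R<K$, the right-hand side exceeds one, because $H\ge K$. So assume $n_R\ge K$. By Lemma 3, it suffices to show that $r_\Omega\le\epsilon$ on $\mathcal E$.

**Step 1:** We show by induction that $e_1+\dots+e_p\le\epsilon$ for every executed phase $p\le R$. By the induction hypothesis, Lemma 2 applies to phases $1,\dots,p$. Neither $\tau$ nor $s$ increases from one phase to the next. A count phase divides $\tau$ by at least $2$, and a variance phase divides $s$ by at least $\sqrt2$.

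Hence the $i$-th count phase with a positive loss loses at most $48\sqrt c\,\epsilon\,2^{-(i-1)/2}$. Likewise, the $i$-th variance phase with a positive loss loses at most $20\sqrt c\,\epsilon\,2^{-(i-1)/2}$. The total is at most $68\sqrt c\,\epsilon/(1-2^{-1/2})\le\epsilon$.

**Step 2:** We show that all arms are classified within $R$ phases. Suppose instead that $0<m_{R+1}<K_{R+1}$, so that $K_{R+1}\ge2$. Every phase removes an arm, so $R+1\le K-1$. There are at most $\log_2K-1$ count phases among the first $R$. Thus $R+1\le\log_2K+q$, where $q$ is the number of variance phases among them.

Each variance phase removes at least half of the active variance, so $q\le2\Phi$ by Lemma 4. Since $\log_2K\le2\Phi$, we get $R+1\le4\Phi$.

Each variance phase also has $s_p\ge10\tau_p$, that is, $V(A_p)\ge100\kappa K_p^2\ge1/(250H)$. Since $V(A)\le K/4$ and $K\le H$, we get $q\le7+2\log_2H$, and so $R+1\le7+3\log_2H$. These three bounds on $R+1$ contradict Eq. 3.

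**Step 3:** By Step 2, every returned arm is accepted in some phase $p\le R$. By Lemma 1 and Step 1, its mean is at least $\mu_{(m)}-(e_1+\dots+e_p)\ge\mu_{(m)}-\epsilon$. □

### 4.3 The Price of Adaptation

From now on, $\epsilon=0$. The lower bounds use the distributions $Q(v,d)$ on $\{0,\frac12,1\}$ with respective masses
$$2(v+d^2)-d,\qquad1-4(v+d^2),\qquad2(v+d^2)+d.$$
For $0<v<1/4$ and small $|d|$, this distribution has mean $\frac12+d$ and variance $v$. Theorems 2 and 3 arrange the means as Goldberger [10] does for equal variances, which refines the idea of [6].

**Theorem 2.** *For every $m$ and all variances $\sigma_1^2,\dots,\sigma_K^2\in(0,1/4)$,*
$$\Phi/3\;\le\;\Pi(\mathcal C_\sigma)\;\le\;4\cdot10^6\,\Phi.$$
*For $m=1$, we have $\Pi(\mathcal C_\sigma)\ge2(\Phi-1)$.*

*Proof.* For the upper bound, apply Theorem 1 with equal weights on the first $\lfloor4\Phi\rfloor$ phases.

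**Step 1:** Let $m=1$, and label the arms so that $\sigma_k^2=v_k$. For small $t>0$, let $d_k=t^{2(K-k)+1}$ and $\nu_k=Q(v_k,-td_k)$. Arm 1 is the best arm of $\nu$. For $i\ge2$, let $\lambda^i$ be $\nu$ with arm $i$ replaced by $Q(v_i,d_i)$.

The best arm of $\lambda^i$ is $i$. As $t\to0$, its arms $k\le i$ have gaps $(1+o(1))d_i$, and its arms $k>i$ have gaps at least $d_i/t$. Using also Lemma 6,
$$H^\sigma(\lambda^i)=(1+o(1))\frac{W_i}{d_i^2},\qquad{\rm KL}(\nu_i,\lambda^i_i)=(1+o(1))\frac{d_i^2}{2v_i}.\tag{6}$$
Suppose that $\Gamma\ge1/(CH^\sigma)$ on $\mathcal C_\sigma$, and let $\omega$ be the probability vector that Lemma 5 associates with $\nu$. Then
$$\omega_i\ge(1-o(1))\frac{2v_i}{CW_i},\qquad i=2,\dots,K.\tag{7}$$
Summing over $i$ and letting $t\to0$ gives $C\ge2(\Phi-1)$. This is at least $2\Phi/3$, since $\Phi\ge3/2$.

**Step 2:** Let $m$ be arbitrary. Reflecting the rewards exchanges $m$ and $K-m$ and preserves $H^\sigma$, so assume $m\le K/2$. Select the $K-m+1$ arms with the largest terms in Eq. 2. Deleting arms only decreases the partial sums, so the profile of the selected arms has $\Phi'\ge\Phi/2$.

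Give the other $m-1$ arms the distributions $Q(\sigma_k^2,d)$ for a small fixed $d>0$. They contribute $O(1)$ to $H^\sigma$ as $t\to0$. Step 1, applied to the selected arms, gives $C\ge2\Phi'/3\ge\Phi/3$. □

In the worst case, the constant can be determined exactly.

**Theorem 3.** *Let $m=1$ and $K\ge2$. Then*
$$\Pi(\mathcal C_{\rm all})=\sup_\sigma\Pi(\mathcal C_\sigma)=2K,$$
*and this value is attained by sampling uniformly and returning the best empirical mean.*

*Proof.* Let $*$ be the best arm, and pull every arm $N=\lfloor n/K\rfloor$ times. For $k\ne*$, the variable $X_k-X_*+\Delta_k$ is centered, is at most $2$, and has variance $\sigma_k^2+\sigma_*^2$. Bernstein's inequality and $\Delta_*\le\Delta_k$ give
$$\mathbb P(\widehat\mu_k\ge\widehat\mu_*)\le\exp\Big(-\frac{N\Delta_k^2}{2(\sigma_k^2+\sigma_*^2)+4\Delta_k/3}\Big)\le\exp\Big(-\frac N{2H^\sigma}\Big).$$
Hence $\Pi(\mathcal C_{\rm all})\le2K$.

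For the converse, take $v_1=v_2$ in Step 1 of the proof of Theorem 2. Modify $\lambda^2$ by also replacing arm 1 with $Q(v_1,-d_2)$. Then $H^\sigma(\lambda^2)=(1+o(1))v_1/(2d_2^2)$, and each of the two modified arms has divergence $(1+o(1))d_2^2/(2v_1)$. Lemma 5 gives $\omega_1+\omega_2\ge(4-o(1))/C$. Adding Eq. 7 for $i\ge3$, we get
$$\Pi(\mathcal C_\sigma)\ge4+2\sum_{i=3}^K\frac{v_i}{W_i}.$$
The right-hand side tends to $2K$ when $v_{i-1}/v_i\to0$ for all $i\ge3$. □

The forecaster of Theorem 2 needs to know $\Phi$. We now describe what is possible without it. For a nondecreasing function $\psi:[L,\infty)\to(0,\infty)$, let $\Pi_\psi$ be the infimum of all $C$ for which a single forecaster satisfies $\Gamma\ge1/(C\,\psi(\Phi)\,H^\sigma)$ on every instance. Define
$$\Sigma_\psi=\sum_{p=1}^K\frac1{\psi(\max(p,L))}.$$

**Theorem 4.** *Let $m=1$. For every nondecreasing $\psi$,*
$$\Sigma_\psi/4\;\le\;\Pi_\psi\;\le\;8\cdot10^6\,\Sigma_\psi.$$
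*The upper bound holds for every $m$.*

*Proof.* **Step 1:** Run CVH with
$$w_p=\frac1{8\Sigma_\psi\,\psi(\max(\lceil p/8\rceil,L))}\quad\text{for }p\le K,$$
and $w_p=0$ afterwards. These weights are nonincreasing and sum to at most one. Since $\lceil R/8\rceil\le\lceil\Phi/2\rceil\le\Phi$, we have $w_R\ge1/(8\Sigma_\psi\psi(\Phi))$. Theorem 1 gives the upper bound.

**Step 2:** Suppose that a forecaster attains the constant $C$. We use the fact that very small variances can be altered at a negligible cost in divergence. For small $t>0$, let $v_k=t^{3(K-k+1)}$ and $\nu_k=Q(v_k,-t^2v_k)$. For $i\ge2$, define
$$\lambda^i_k=Q(v_{i-1},0)\ \text{ for }k<i,\qquad\lambda^i_i=Q(v_i,tv_i),\qquad\lambda^i_k=\nu_k\ \text{ for }k>i.$$
The best arm is 1 in $\nu$ and $i$ in $\lambda^i$. The $i-1$ smallest variances of $\lambda^i$ are equal, so $\Phi(\lambda^i)\le L+K-i+1$.

In $\lambda^i$, the arms $k\le i$ have gap $tv_i$, and each arm $k>i$ has gap at least $t^2v_k$. Arm $i$ contributes $(1+t)/(t^2v_i)$ to $H^\sigma(\lambda^i)$, and every other arm contributes at most $2/(tv_i)$. Thus $H^\sigma(\lambda^i)=(1+o(1))/(t^2v_i)$ as $t\to0$.

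By Lemma 6, ${\rm KL}(\nu_i,\lambda_i^i)=(1+o(1))t^2v_i/2$. For $k<i$, the masses of $\nu_k$ and $\lambda^i_k$ differ by $O(v_{i-1})$, and those of $\lambda_k^i$ are at least $2v_{i-1}$. Hence
$${\rm KL}(\nu_k,\lambda^i_k)\le\chi^2(\nu_k,\lambda^i_k)=O(v_{i-1})=O(t^3v_i).$$
Lemma 5 now gives
$$\frac1{C\,\psi(L+K-i+1)}\le\Gamma(\lambda^i)\,H^\sigma(\lambda^i)\le\frac{\omega_i}2+o(1).$$
Summing over $i$ and letting $t\to0$, we obtain $\sum_{j=1}^{K-1}1/\psi(L+j)\le C/2$.

**Step 3:** Theorem 2 with equal variances gives $C\psi(L)\ge2(L-1)\ge2L/3$. The first $\lceil L\rceil\le2L$ terms of $\Sigma_\psi$ therefore sum to at most $3C$. By Step 2, the others sum to at most $C/2$. So $\Sigma_\psi\le4C$. □

### 4.4 Problem Complexity

Taking $\psi(\Phi)=\Phi$ in Theorem 4 gives $\Sigma_\psi=\Theta(\log K)$. So no forecaster is within a constant of Theorem 2 on all profiles at once, and the best uniform factor is of order $\log K$.

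Other trade-offs are possible. The function $\psi(\Phi)=\min\{K,\ \Phi\log^2(e\Phi/L)\}$ has $\Sigma_\psi=O(1)$. With the corresponding weights, and with no knowledge of the instance, CVH never pays more than $O(K)$. It pays the optimal $O(\log K)$ whenever the variances are within a factor polynomial in $K$ of each other.

To compare with earlier guarantees, let $\Delta\le1/K$ and give the best arm a constant variance. Give half of the other arms variance $1/K$ and gap $\Delta$, and give the rest a constant variance and a constant gap. Then $H^\sigma=\Theta(\Delta^{-2})$ and $\Phi=O(\log K)$, so CVH has exponent at least of order $\Delta^2/\log K$. The race complexity $\sum_k(\sigma_*^2+\sigma_k^2)/\Delta_k^2$ and the complexity of [14] are both larger than $H^\sigma$ by a factor of order $K$.

We can now answer the question of the introduction. The advantage of UGapE-V over the race survives, at a logarithmic price, when $\Phi$ is logarithmic. It cannot be guaranteed on all instances.

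**Corollary 1.** *Let $m=1$, and let $\alpha,\beta>0$ depend only on $K$. If a forecaster satisfies*
$$\frac1\Gamma\le\alpha\,\frac{\sigma_*^2}{\Delta_*^2}+\beta\Big(H^\sigma-\frac{\sigma_*^2}{\Delta_*^2}\Big)$$
*on every instance, then $\alpha\ge2(K-1)$, however large $\beta$ is.*

*Proof.* On the instance $\lambda^i$ of Theorem 2, the right-hand side is $(1+o(1))(\alpha v_i+\beta W_{i-1})/d_i^2$. Eq. 6 and Lemma 5 give $\sum_{i\ge2}2v_i/(\alpha v_i+\beta W_{i-1})\le1$. Now let $v_{i-1}/v_i\to0$ for all $i$. □

The last term of Eq. 3 shows that a price linear in $K$ requires instances with $H^\sigma$ exponential in $K$. It also shows that equal weights on $\lfloor7+3\log_2n\rfloor$ phases recover the factor $\log n$ of [2], since Theorem 1 is informative only when $H\le n$. The dependence on $\log H^\sigma$ is tight.

**Proposition 1.** *Let $m=1$. Every forecaster with $\Gamma>0$ on all instances has $\Gamma\le32/((K-1)H^\sigma)$ on some instance with $H^\sigma\le K^22^{K+4}$.*

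*Proof.* Let $v_k=2^{k-K-4}$, $d_k=v_k/K$, and $\nu_k=Q(v_k,-d_k)$. For $i\ge2$, let $\lambda^i$ replace arm $i$ by $Q(v_i,d_i)$. This changes two masses by $2d_i$ each, and both are at least $v_i$. So the divergence is at most $8d_i^2/v_i=8v_i/K^2$.

In $\lambda^i$, arm $k$ has gap at least $\max(d_i,d_k)$. Hence
$$H^\sigma(\lambda^i)\le\frac{W_i}{d_i^2}+\sum_{k>i}\frac{v_k}{d_k^2}+\frac K{d_i}\le\frac{4K^2}{v_i}\le K^22^{K+4}.$$
By Lemma 5, $\Gamma(\lambda^i)H^\sigma(\lambda^i)\le32\omega_i$, and $\omega_i\le1/(K-1)$ for some $i\ge2$. □

## 5 Summary and Discussion

We determined the price of not knowing the variance complexity under a fixed budget. It is of order $\Phi$ for each known variance profile, it is exactly $2K$ in the worst case, and ignorance of the profile costs a further factor of order $\log K$. Thus the logarithmic separation between fixed budget and fixed confidence, familiar from the gap complexity, can become linear in the number of arms once variances are taken into account. In particular, no online estimate of $H^\sigma$ can give UGapE-V its tuned guarantee on all instances.

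Our lower bounds concern error exponents with $\epsilon=0$, and those of Theorems 3 and 4 are proved for $m=1$. The constant in Theorem 1 is large and has not been optimized, and we have not evaluated CVH empirically. The exact value of $\Pi(\mathcal C_\sigma)$ for a given profile remains open.

## References

[1] J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. In *COLT*, 2010.

[2] K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.

[3] A. Barrier, A. Garivier, and G. Stoltz. On best-arm identification with a fixed budget in non-parametric multi-armed bandits. In *ALT*, 2023.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] S. Bubeck, T. Wang, and N. Viswanathan. Multiple identifications in multi-armed bandits. In *ICML*, 2013.

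[6] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. In *COLT*, 2016.

[7] R. Degenne. On the existence of a complexity in fixed budget bandit identification. In *COLT*, 2023.

[8] V. Gabillon, M. Ghavamzadeh, and A. Lazaric. Best arm identification: A unified approach to fixed budget and fixed confidence. In *NIPS*, 2012.

[9] V. Gabillon, M. Ghavamzadeh, A. Lazaric, and S. Bubeck. Multi-bandit best arm identification. In *NIPS*, 2011.

[10] M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.

[11] Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. In *ICML*, 2013.

[12] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17, 2016.

[13] J. Komiyama, K. Jang, and J. Honda. Rate-optimal design for anytime best arm identification. arXiv:2510.23199, 2025.

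[14] A. Lalitha, K. Kalantari, Y. Ma, A. Deoras, and B. Kveton. Fixed-budget best-arm identification with heterogeneous reward variances. In *UAI*, 2023.

[15] P. Lu, C. Tao, and X. Zhang. Variance-dependent best arm identification. In *UAI*, 2021.

[16] V. Mnih, Cs. Szepesvári, and J.-Y. Audibert. Empirical Bernstein stopping. In *ICML*, 2008.

## A Technical Lemmas

**Lemma 3.** *With $x=\kappa n_R\ge nw_R/(10^6H)$, we have $\mathbb P(\mathcal E)\ge1-4KRe^{-x}$.*

*Proof.* We use Bernstein's inequality in the following form [4, Section 2.8]. The average of $N$ i.i.d. variables in $[0,1]$ with variance $v$ is within $\sqrt{2vx/N}+x/(3N)$ of its mean with probability at least $1-2e^{-x}$. Every estimate uses new samples, so the inequality applies to it conditionally on the past. There are at most $2KR$ estimates in the first $R$ phases. Assume that the inequality holds for all of them, and fix $p\le R$. Since $n_p\ge n_R$, every estimate of phase $p$ has $x/N\le\tau_p$.

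The variable $(X-X')^2/2$ lies in $[0,\frac12]$ and has mean $\sigma_k^2$, so its variance is at most $\sigma_k^2/2$. Hence
$$|\widehat v_k-\sigma_k^2|\le\sqrt{\sigma_k^2\tau_p}+\tau_p/3\le\tfrac14\sigma_k^2+\tfrac32\tau_p.$$
It follows that $\sigma_k^2\le\frac43\widehat v_k+2\tau_p$ and $\kappa\widehat V\le\frac54s_p^2+\frac32\tau_p^2$. The sample size $N$ of $\widehat\mu_k$ also satisfies $\widehat v_kx/N\le\kappa\widehat V$. Therefore
$$2\sigma_k^2x/N\le\tfrac83\kappa\widehat V+4\tau_p^2\le\tfrac{10}3s_p^2+8\tau_p^2,$$
and $|\widehat\mu_k-\mu_k|\le2s_p+(\sqrt8+\frac13)\tau_p\le\rho_p$. □

**Lemma 4.** *In any chain $A\supseteq A_1\supseteq A_2\supseteq\cdots$, at most $2\Phi$ indices $p$ satisfy both $V(A_p)>0$ and $V(A_{p+1})\le V(A_p)/2$.*

*Proof.* Assume first that all variances are positive. For an ordering of the arms, consider the sum over $k$ of $\sigma_k^2$ divided by the total variance of the arms up to and including $k$. Take two adjacent variances $y\le z$, preceded by a total variance $u$. Placing $y$ first rather than $z$ increases the sum by
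$$\frac{yz}{u+y+z}\Big(\frac1{u+y}-\frac1{u+z}\Big)\ge0.$$
So the sum is largest for the increasing order, where it equals $\Phi$.

Now order the arms so that every $A_p$ is a prefix. The arms of $A_p\setminus A_{p+1}$ contribute at least $1-V(A_{p+1})/V(A_p)$ to the sum. Thus
$$\sum_{p:\,V(A_p)>0}\Big(1-\frac{V(A_{p+1})}{V(A_p)}\Big)\le\Phi.$$
This inequality extends to zero variances by replacing them with $\eta$ and letting $\eta\to0$. The claim follows. □

The next lemma is standard; see, e.g., [7].

**Lemma 5.** *If $\Gamma(\nu)>0$, there is a probability vector $\omega$ such that $\Gamma(\lambda)\le\sum_k\omega_k{\rm KL}(\nu_k,\lambda_k)$ for every $\lambda$ with finite divergences and $S^*(\lambda)\ne S^*(\nu)$.*

*Proof.* Let $T_k(n)$ be the number of pulls of arm $k$. We may assume that the whole budget is used. Let $\omega$ be a limit point of $(\mathbb E_\nu T_k(n)/n)_k$, and let $E=\{\Omega=S^*(\nu)\}$. The change-of-measure inequality [12, Lemma 1], with ${\rm kl}$ the binary divergence, gives
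$$\sum_k\mathbb E_\nu[T_k(n)]\,{\rm KL}(\nu_k,\lambda_k)\ge{\rm kl}\big(\mathbb P_\nu(E),\mathbb P_\lambda(E)\big)\ge\mathbb P_\nu(E)\log\frac1{\mathbb P_\lambda(E)}-\log2.$$
Here $\mathbb P_\nu(E)\to1$, and $E$ is an error under $\lambda$. Divide by $n$ and pass to the limit along the subsequence that defines $\omega$. □

**Lemma 6.** *If $v$ stays bounded away from $1/4$ and $(|d|+|d'|)/v\to0$, then*
$${\rm KL}\big(Q(v,d),Q(v,d')\big)=(1+o(1))\frac{(d-d')^2}{2v}.$$

*Proof.* All likelihood ratios tend to one, so ${\rm KL}=(\frac12+o(1))\chi^2$. The masses at $0$ and $1$ are $(2+o(1))v$, and each differs between the two distributions by $(1+o(1))|d-d'|$. The mass at $\frac12$ is bounded away from zero and differs by $o(|d-d'|)$. Hence $\chi^2=(1+o(1))(d-d')^2/v$. □
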